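\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\title{\textbf{Solution-Set Topology of Absolute Value Equations: Connectedness, Contractibility, and Homology}}
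\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A bounded solution set of the absolute value equation (AVE) \(Ax+|x|=b\) is known to be connected when the associated complementarity matrix is a \(P_0\)-matrix. An unbounded one can be disconnected, and can have the homotopy type of a sphere. This paper determines exactly when, under the \(P_0\)-hypothesis alone, the solution set is connected for every right-hand side, and shows that every nonempty solution set is then contractible. One criterion is that each coordinate takes an interval of values on each solution set. Another involves only the set of solvable right-hand sides, which must be met in equally many intervals by certain pairs of rays. Contractibility rests on a rigidity theorem: if homology occurs in degree \(k\geq1\), then reduced homology occurs in degree \(k-1\) for a set of right-hand sides of strictly larger dimension. The \(P_0\)-hypothesis is also shown to be necessary whenever the solvable right-hand sides have connected interior, so the characterization is complete for such matrices. The results extend to generalized absolute value equations and to linear complementarity problems.
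\end{abstract}

\section{Introduction}\label{sec:introduction}

Let \(A\in\R^{n\times n}\) and \(F_A(x)=Ax+|x|\), with the absolute value taken componentwise. The absolute value equation (AVE) with right-hand side \(b\in\R^n\) is
\begin{equation}\label{eq:ave}
	Ax+|x|=b.
\end{equation}
Its solution set and its \emph{range}, that is, the set of solvable right-hand sides, are denoted by
\[
	\Sigma_A(b)=F_A^{-1}(b),\qquad K_A=F_A(\R^n).
\]
The empty set is regarded as connected.

Hlad\'ik \cite{Hladik2023} characterized the matrices whose solution sets are all finite, all bounded, or all convex, and left connectedness open; see also \cite[Section~2.6]{HladikEtAl}. The question was taken up by Sengar, Kumar, and Deepmala \cite{SengarEtAl2026}. They described connectedness for a single right-hand side by a graph on the orthants. They also showed that a bounded solution set is connected if
\begin{equation}\label{eq:M}
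	M=(A+I)^{-1}(A-I)
\end{equation}
is a \(P_0\)-matrix \cite[Theorems~6.1 and~6.2]{SengarEtAl2026}. A characterization of connectedness for all right-hand sides is stated there as an open problem.

For the linear complementarity problem (LCP), the same question goes back to Cao and Ferris \cite{CaoFerris1996} and Jones and Gowda \cite{JonesGowda1998}. The latter proved that connectedness for all right-hand sides implies full semimonotonicity, and that a solution set of a \(P_0\)-matrix is connected if it has a bounded component. Facchinei \cite{Facchinei1998} obtained a nonlinear version of the second result. Jones and Gowda also asked whether, among the matrices with convex range (the \(Q_0\)-matrices), connectedness is equivalent to the \(P_0\)-property. One direction follows from the recent proof of Stone's conjecture by Miri and Effati \cite{MiriEffati2027}. The other has been verified for matrices of order two, for nonnegative matrices, and for some further subclasses \cite{CaoFerris1996,MurthyEtAl2000,JanaEtAl2018}.

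Neither boundedness nor convexity of the range is assumed in the main theorems below. In this generality, the \(P_0\)-property places no bound on the degrees in which a solution set can have homology (Example~\ref{ex:spheres}). It does, however, link the topology of the solution sets for different right-hand sides. The \(P_0\)-property is used in a form that does not require \(A+I\) to be nonsingular, called \emph{weak regularity} (Definition~\ref{def:weak}). The following results are obtained.

\begin{enumerate}
	\item If \(A\) is weakly regular and all of its solution sets are connected, then all of its nonempty solution sets are contractible (Theorem~\ref{thm:main}).

	\item The weakly regular matrices with this property are characterized in two ways. The first criterion asks that every coordinate take an interval of values on every solution set. The second asks that, for every \(j\), the two rays from any point in the directions \(-(I+A)e_j\) and \(-(I-A)e_j\) meet \(K_A\) in the same number of intervals (Theorem~\ref{thm:main}).

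	\item If a solution set of a weakly regular matrix has homology in degree \(k\geq1\), then reduced homology in degree \(k-1\) occurs on a set of right-hand sides of strictly larger dimension. Hence no degree is skipped, and degree \(k\) occurs only in codimension at least \(k+1\). This bound is attained (Theorem~\ref{thm:rigidity}).

	\item If the interior of \(K_A\) is connected, then weak regularity is necessary for connectedness, and the characterization needs no further hypothesis (Theorem~\ref{thm:complete}). The special case of a convex range answers the question of Jones and Gowda (Corollary~\ref{cor:lcp}).
\end{enumerate}

One case is not settled here: matrices that are not weakly regular and whose range has disconnected interior.

The proofs have two ingredients. The first is that the preimages of the two rays in item~2 are homotopy equivalent, for every matrix. This gives \(n\) identities for any additive measure of the topology of the solution sets. The second is that a nonzero function with lower-dimensional support can satisfy these identities only if \(A\) fails to be weakly regular.

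The sections are organized as follows. Section~\ref{sec:preliminaries} fixes notation and collects known results. The two ingredients are developed in Sections~\ref{sec:rays} and~\ref{sec:cones}. Homology is studied in Section~\ref{sec:homology}, and connectedness in Section~\ref{sec:connectedness}. Generalized equations and the LCP are treated in Section~\ref{sec:gave}, and Section~\ref{sec:conclusion} contains closing remarks.

\section{Preliminaries}\label{sec:preliminaries}

The \(j\)th column of \(I\) is \(e_j\), and \(D_\lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)\) for \(\lambda\in\R^n\). The positive and negative parts of \(x\) are \(x^+\) and \(x^-\), and \(\sgn 0=0\). Homology has integer coefficients. For \(S\subseteq\R^n\), the symbol \(\dim S\) denotes the least \(d\) such that \(S\) is covered by finitely many linear subspaces of dimension at most \(d\), with \(\dim\varnothing=-1\).

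With the vectors
\[
	c_j^+=(I+A)e_j,\qquad c_j^-=(I-A)e_j,\qquad j=1,\ldots,n,
\]
one has
\begin{equation}\label{eq:columns}
	F_A(x)=\sum_{j=1}^n\bigl(x_j^+c_j^++x_j^-c_j^-\bigr),
	\qquad
	(A+D_\lambda)e_j=\frac{1+\lambda_j}{2}\,c_j^+-\frac{1-\lambda_j}{2}\,c_j^-.
\end{equation}
The determinant is affine in each column, which gives the standard interpolation formula
\begin{equation}\label{eq:interpolation}
	\det(A+D_\lambda)=\sum_{s\in\{-1,1\}^n}\det(A+D_s)\prod_{j=1}^n\frac{1+s_j\lambda_j}{2}.
\end{equation}

\begin{definition}\label{def:weak}
	The matrix \(A\) is \emph{weakly regular} if the numbers \(\det(A+D_s)\), \(s\in\{-1,1\}^n\), are all nonnegative or all nonpositive.
\end{definition}

These determinants never all vanish, because \(\lambda_1\cdots\lambda_n\) has coefficient one on the left of \eqref{eq:interpolation}. Strict inequalities in Definition~\ref{def:weak} would express regularity of \([A-I,A+I]\), that is, unique solvability for every \(b\); see \cite{HladikEtAl}. If \(A+I\) is nonsingular, then \(\det(A+D_s)=\det(A+I)\det M_{\alpha\alpha}\), where \(\alpha=\{j:s_j=-1\}\) and \(M\) is given by \eqref{eq:M}. In that case \(A\) is weakly regular exactly when \(M\) is a \(P_0\)-matrix.

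For \(s\in\{-1,1\}^n\), let \(O_s=\{x:D_sx\geq0\}\). For a nonempty set \(\sigma\) of sign vectors, put
\[
	O_\sigma=\bigcap_{s\in\sigma}O_s,\qquad C_\sigma=F_A(O_\sigma).
\]
The sets \(O_\sigma\) are the faces of the orthants, and each \(C_\sigma\) is a closed convex polyhedral cone. Let \(\cE\) be the union of the linear spans of those \(C_\sigma\) that have dimension less than \(n\). If \(b\notin\cE\), then every solution of \eqref{eq:ave} lies in the interior of an orthant \(O_s\) with \(\det(A+D_s)\neq0\). In particular, \(\Sigma_A(b)\) is then finite.

Weak regularity enters only through the next lemma. Both parts are forms of familiar sign-reversal properties of \(P_0\)-matrices \cite{CottlePangStone2009}.

\begin{lemma}\label{lem:weak}
	Let \(A\) be weakly regular.
	\begin{enumerate}
		\item If \(\sgn(y^Tc_j^+)=\sgn(y^Tc_j^-)\) for all \(j\), then \(y=0\).
		\item If \(b\notin\cE\), then \(\Sigma_A(b)\) has at most one point.
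	\end{enumerate}
\end{lemma}

\begin{proof}
	In the first case, \eqref{eq:columns} shows that there is \(\lambda\in(-1,1)^n\) with \(y^T(A+D_\lambda)=0\). All the products in \eqref{eq:interpolation} are positive, so \(A+D_\lambda\) is nonsingular. Hence \(y=0\).

	For the second assertion, let \(x,x'\in\Sigma_A(b)\) and \(s=\sgn x\). Neither vector has a zero entry, and \(\det(A+D_s)\neq0\). Put \(\lambda_j=s_j\) if \(x_jx_j'>0\), and otherwise put
	\[
		\lambda_j=\frac{|x_j|-|x_j'|}{x_j-x_j'}\in(-1,1).
	\]
	Then \((A+D_\lambda)(x-x')=0\). The products in \eqref{eq:interpolation} are nonnegative, and the one belonging to \(s\) is positive. Thus \(A+D_\lambda\) is nonsingular, and \(x=x'\).
\end{proof}

A \emph{polyhedral set} is a finite union of closed convex polyhedra.

\begin{lemma}\label{lem:components}
	Let \(W\) be a polyhedral set and \(\pi\) a linear map whose fibers in \(W\) are connected. Then \(W\) and \(\pi(W)\) have the same number of components.
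\end{lemma}

\begin{proof}
	The components of \(W\) are finitely many polyhedral sets, so their images are closed and connected. The images are pairwise disjoint because each fiber lies in one component.
\end{proof}

Besides the Mayer--Vietoris sequence and the van Kampen theorem \cite{Hatcher2002}, the following classical results are required. The \emph{nerve} of a finite family of sets is the simplicial complex formed by the subfamilies with nonempty intersection. The \emph{rank} of a group is its least number of generators.

\begin{lemma}\label{lem:classical}
	\leavevmode
	\begin{enumerate}
		\item \textup{(Nerve theorem; see \cite{BauerEtAl2023}.)} A finite union of closed convex subsets of a Euclidean space is homotopy equivalent to the nerve of these sets.
		\item \textup{(Grushko; see \cite{LyndonSchupp1977}.)} The rank of a free product of two finitely generated groups is the sum of their ranks.
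		\item \textup{(Hurewicz and Whitehead; see \cite{Hatcher2002}.)} A simply connected simplicial complex with trivial reduced homology is contractible.
	\end{enumerate}
\end{lemma}

The nerve of the sets \(\Sigma_A(b)\cap O_s\) is
\[
	N(b)=\{\sigma:b\in C_\sigma\},
\]
so \(\Sigma_A(b)\) is homotopy equivalent to \(N(b)\). The one-dimensional skeleton of \(N(b)\) is the orthant-intersection graph of \cite{SengarEtAl2026}. Consider a finite arrangement of linear hyperplanes containing those that define the cones \(C_\sigma\). The complex \(N(b)\) is constant on each relatively open face of this arrangement.

\section{A correspondence between two rays of right-hand sides}\label{sec:rays}

The matrix \(A\) is arbitrary in this section. For \(b,v\in\R^n\), the solution sets along a ray are collected in
\[
	Y(b,v)=\{(x,t)\in\R^n\times[0,\infty):F_A(x)=b-tv\}.
\]
The set \(\{t\geq0:b-tv\in K_A\}\) is a finite union of closed intervals, some of which may be points. Let \(\nu(b,v)\) be the number of its components. For a fixed index \(j\), also put
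\[
	\Pi_j^\pm(b)=\{(x_j,t):(x,t)\in Y(b,c_j^\pm)\}\subseteq\R^2.
\]

\begin{proposition}\label{prop:rays}
	For every \(b\) and \(j\), the sets \(Y(b,c_j^+)\) and \(Y(b,c_j^-)\) are homotopy equivalent. So are \(\Pi_j^+(b)\) and \(\Pi_j^-(b)\).
\end{proposition}

\begin{proof}
	Define
	\[
		Z=\{(x,\alpha,\beta):x_j=0,\ \alpha\geq0,\ \beta\geq0,\ F_A(x)+\alpha c_j^++\beta c_j^-=b\}.
	\]
	By \eqref{eq:columns}, the homotopy
	\[
		(x,t)\longmapsto(x-\theta x_j^+e_j,\ t+\theta x_j^+),\qquad 0\leq\theta\leq1,
	\]
	preserves \(F_A(x)+tc_j^+\). It is therefore a deformation retraction of \(Y(b,c_j^+)\) onto the part where \(x_j\leq0\). That part is homeomorphic to \(Z\) by \((x,t)\mapsto(x-x_je_j,t,-x_j)\).

	Similarly, \((x,t)\mapsto(x+\theta x_j^-e_j,\ t+\theta x_j^-)\) retracts \(Y(b,c_j^-)\) onto the part where \(x_j\geq0\). That part is homeomorphic to \(Z\) by \((x,t)\mapsto(x-x_je_j,x_j,t)\).

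	Both homotopies involve only \(x_j\) and \(t\). They therefore also retract \(\Pi_j^+(b)\) and \(\Pi_j^-(b)\) onto copies of the projection of \(Z\) to the \((\alpha,\beta)\)-plane.
\end{proof}

Let \(X\) have the homotopy type of a finite complex, and let \(\#X\) be its number of components. Its topology is measured by the following nonnegative integers.
\begin{enumerate}
	\item The number \(\omega_0(X)\) is \(\max\{\#X-1,0\}\).
	\item For \(k\geq1\), the number \(\omega_k(X)\) counts the summands when \(H_k(X)\) is written as a direct sum of cyclic groups of infinite or prime-power order.
	\item The number \(\omega_\pi(X)\) is the sum of the ranks of the fundamental groups of the components of \(X\).
\end{enumerate}
For each of these, \(\omega(b)\) abbreviates \(\omega(\Sigma_A(b))\).

\begin{lemma}\label{lem:additivity}
	Let \(b,v\in\R^n\).
	\begin{enumerate}
		\item If \(\omega_0(b-tv)=0\) for all but finitely many \(t\geq0\), then
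		\[
			\#Y(b,v)=\nu(b,v)+\sum_{t\geq0}\omega_0(b-tv).
		\]
		\item If \(k\geq1\) and \(\omega_{k-1}(b-tv)=\omega_k(b-tv)=0\) for all but finitely many \(t\geq0\), then
		\[
			\omega_k(Y(b,v))=\sum_{t\geq0}\omega_k(b-tv).
		\]
		\item If \(\omega_0(b-tv)=\omega_\pi(b-tv)=0\) for all but finitely many \(t\geq0\), then
		\[
			\omega_\pi(Y(b,v))=\sum_{t\geq0}\omega_\pi(b-tv).
		\]
	\end{enumerate}
\end{lemma}

\begin{proof}
	Each set \(T_\sigma=\{t\geq0:b-tv\in C_\sigma\}\) is empty or a closed interval. Let \(0=t_0<t_1<\cdots<t_m\) include all finite endpoints of these intervals. Put
	\[
		N_i=N(b-t_iv),\qquad U_i=N_0\cup\cdots\cup N_i.
	\]
	Since the \(T_\sigma\) are closed intervals,
	\begin{equation}\label{eq:overlap}
		L_i:=U_{i-1}\cap N_i=N_{i-1}\cap N_i=N(b-tv)\qquad\text{for all }t\in(t_{i-1},t_i).
	\end{equation}
	For \(t>t_m\), the complex \(N(b-tv)\) is constant and is contained in \(N_m\). Thus \(U_m\) is the union of all the \(N(b-tv)\), \(t\geq0\). This is the nerve of the convex sets \(Y(b,v)\cap(O_s\times\R)\), so \(U_m\) is homotopy equivalent to \(Y(b,v)\).

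	In each of the three cases, the invariants named in the hypothesis vanish at every \(t\notin\{t_0,\ldots,t_m\}\), because the nerve is locally constant there. By \eqref{eq:overlap}, they vanish on every \(L_i\). It remains to attach \(N_i\) to \(U_{i-1}\) along \(L_i\), for \(i=1,\ldots,m\).

	In the first case, each \(L_i\) is empty or connected. Hence
	\[
		\#U_m=\sum_{i=0}^m\omega_0(N_i)+\bigl|\{i:N_i\neq\varnothing\}\bigr|-\bigl|\{i:L_i\neq\varnothing\}\bigr|.
	\]
	The difference of the last two terms is the number of components of \(\bigcup_\sigma T_\sigma\), which is \(\nu(b,v)\).

	In the second case, \(L_i\) is empty or satisfies \(H_k(L_i)=\widetilde H_{k-1}(L_i)=0\). The Mayer--Vietoris sequence gives \(H_k(U_i)\cong H_k(U_{i-1})\oplus H_k(N_i)\).

	In the third case, \(L_i\) is empty or simply connected. If it is nonempty, it joins one component of \(U_{i-1}\) to one component of \(N_i\), and the new fundamental group is the free product of the two old ones. Grushko's theorem gives \(\omega_\pi(U_i)=\omega_\pi(U_{i-1})+\omega_\pi(N_i)\).
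\end{proof}

The hypotheses of Lemma~\ref{lem:additivity} will be verified by the following observation. If \(E\) is a finite union of linear subspaces and \(b\notin E\), then \(b-tv\in E\) for only finitely many \(t\). This holds for every \(v\), including \(v=0\).

\section{A vanishing theorem for functions on cones}\label{sec:cones}

The identities supplied by Section~\ref{sec:rays} are now studied on their own. The setting is the calculus of indicator functions of cones modulo cones of lower dimension, which is standard in the theory of valuations; see \cite{Barvinok2008}.

A \emph{cell} of dimension \(d\) is a set \(\{\sum_{i=1}^dt_iu_i:t_i>0\}\) with \(u_1,\ldots,u_d\in\R^n\) linearly independent. The cell of dimension zero is \(\{0\}\). An integer-valued function on \(\R^n\) is \emph{conic} if it is constant on the relatively open faces of some finite arrangement of linear hyperplanes. Such faces can be partitioned into cells. Hence a conic function whose support has dimension at most \(d\) is an integer combination of indicator functions of cells of dimension at most \(d\). The functions \(\omega_k\) and \(\omega_\pi\) are conic.

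\begin{definition}
	For \(d\geq0\), let \(\cG_d\) be the group of conic functions with support of dimension at most \(d\), modulo those with support of dimension less than \(d\). Put \(\cG_{-1}=0\).
\end{definition}

The group \(\cG_d\) is torsion-free. It is generated by the classes \([u_1,\ldots,u_d]\) of the \(d\)-dimensional cells. This symbol is taken to be zero when the vectors are linearly dependent. Every \(f\in\cG_d\) is a finite direct sum \(f=\sum_Uf_U\), where \(f_U\) is the class of its restriction to the \(d\)-dimensional subspace \(U\). Three operations are needed.

\begin{enumerate}
	\item The \emph{sweep} \(S_v:\cG_d\to\cG_{d+1}\) along a vector \(v\) is given by
	\[
		(S_vf)(b)=\sum_{t\geq0}f(b-tv),
	\]
	for \(b\) outside a finite union of \(d\)-dimensional subspaces covering the support of \(f\). Changing \(f\) on a set of dimension less than \(d\) changes this sum on a set of dimension at most \(d\). Thus \(S_v\) is well defined, and
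	\begin{equation}\label{eq:sweep}
		S_v[u_1,\ldots,u_d]=[u_1,\ldots,u_d,v].
	\end{equation}
	In particular, \(S_vf_U=0\) if \(v\in U\).

	\item For \(y\neq0\), the \emph{restriction} \(R_y:\cG_d\to\cG_d\) is \(R_yf=\sum_{U\subseteq y^\perp}f_U\).

	\item For \(y\neq0\), the \emph{jump} \(J_y:\cG_d\to\cG_{d-1}\) is the sum, over the subspaces \(U\not\subseteq y^\perp\), of the classes of the functions
	\[
		b\longmapsto\lim_{\delta\downarrow0}\bigl(f_U(b+\delta h)-f_U(b-\delta h)\bigr),\qquad b\in U\cap y^\perp,
	\]
	where \(h\in U\) and \(y^Th>0\). Changing \(f_U\) on a set of dimension less than \(d\) affects this limit only on a set of dimension less than \(d-1\). A cell has a nonzero jump only if it is not contained in \(y^\perp\) but one of its facets is. Thus, for independent vectors,
	\begin{equation}\label{eq:jump}
		J_y[u_1,\ldots,u_d]=\sgn(y^Tu_i)\,[u_1,\ldots,u_{i-1},u_{i+1},\ldots,u_d]
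	\end{equation}
	if \(u_i\) is the only generator outside \(y^\perp\), and the jump is zero in all other cases.
\end{enumerate}

\begin{lemma}\label{lem:commutation}
	For \(f\in\cG_d\), \(y\neq0\), and \(v\in\R^n\),
	\[
		J_yS_vf=
		\begin{cases}
			\sgn(y^Tv)\,R_yf, & y^Tv\neq0,\\
			S_vJ_yf, & y^Tv=0.
		\end{cases}
	\]
\end{lemma}

\begin{proof}
	It suffices to take \(f=[u_1,\ldots,u_d]\), with independent vectors spanning a subspace \(U\).

	Let \(y^Tv\neq0\). If \(U\subseteq y^\perp\), then \(v\) is the only generator of \(S_vf\) outside \(y^\perp\), and \eqref{eq:jump} gives the claim. If \(U\not\subseteq y^\perp\), then \(R_yf=0\). Moreover, \(S_vf\) is either zero or has at least two generators outside \(y^\perp\), so \(J_yS_vf=0\).

	Let \(y^Tv=0\). If \(v\notin U\), then \(f\) and \(S_vf\) have the same generators outside \(y^\perp\), and the claim follows from \eqref{eq:sweep} and \eqref{eq:jump}. If \(v\in U\), then \(S_vf=0\). Moreover, \(J_yf\) is either zero or is carried by the \((d-1)\)-dimensional subspace \(U\cap y^\perp\), which contains \(v\). Hence \(S_vJ_yf=0\) as well.
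\end{proof}

The next lemma converts identities between sweeps into sign conditions on a single vector. The signs \(\varepsilon_i\) are included for the sake of the induction.

\begin{lemma}\label{lem:signs}
	Let \(f\in\cG_d\) satisfy finitely many relations
	\begin{equation}\label{eq:relations}
		S_{u_i}f=\varepsilon_iS_{v_i}f,\qquad u_i,v_i\in\R^n,\quad\varepsilon_i\in\{-1,1\}.
	\end{equation}
	If \(y\neq0\) and \(R_yf\neq0\), then every neighborhood of \(y\) contains a vector \(\bar y\) such that
	\begin{equation}\label{eq:matching}
		\sgn(\bar y^Tu_i)=\varepsilon_i\sgn(\bar y^Tv_i)\qquad\text{for all }i.
	\end{equation}
\end{lemma}

\begin{proof}
	The proof is by induction on \(d\). Put \(g=J_yf\in\cG_{d-1}\). Apply \(J_y\) to \eqref{eq:relations} and use Lemma~\ref{lem:commutation}. The relations fall into three types.
	\begin{enumerate}
		\item[(a)] Neither \(u_i\) nor \(v_i\) lies in \(y^\perp\). Then \(\sgn(y^Tu_i)R_yf=\varepsilon_i\sgn(y^Tv_i)R_yf\). Since \(R_yf\neq0\) and \(\cG_d\) is torsion-free, the \(i\)th condition in \eqref{eq:matching} holds at \(y\) and at all nearby vectors.

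		\item[(b)] Both vectors lie in \(y^\perp\). Then \(S_{u_i}g=\varepsilon_iS_{v_i}g\).

		\item[(c)] Exactly one of them lies in \(y^\perp\). Both \eqref{eq:relations} and \eqref{eq:matching} are symmetric in \(u_i\) and \(v_i\), so it may be assumed to be \(v_i\). Then
		\begin{equation}\label{eq:type-c}
			R_yf=\eta_iS_{v_i}g,\qquad\text{where }\eta_i=\varepsilon_i\sgn(y^Tu_i)\in\{-1,1\}.
		\end{equation}
	\end{enumerate}
	If no relation has type (c), then \(\bar y=y\) satisfies \eqref{eq:matching}. This covers \(d=0\), because then \(g=0\) and \eqref{eq:type-c} is impossible.

	Otherwise, fix an index \(l\) of type (c). By \eqref{eq:type-c}, \(S_{v_l}g\neq0\). Hence there is a \((d-1)\)-dimensional subspace \(U\) with \(g_U\neq0\) and \(v_l\notin U\). Choose \(z\in U^\perp\) with \(\sgn(z^Tv_l)=\eta_l\). Then \(R_zg\neq0\). The element \(g\) satisfies the relations listed under (b) and, by \eqref{eq:type-c}, the relations
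	\[
		S_{v_i}g=\eta_i\eta_lS_{v_l}g\qquad\text{for all }i\text{ of type (c)}.
	\]
	Apply the induction hypothesis to \(g\), these relations, and a neighborhood of \(z\) on which the sign of the product with \(v_l\) is constant. It gives a vector \(\bar z\) such that
	\[
		\sgn(\bar z^Tu_i)=\varepsilon_i\sgn(\bar z^Tv_i)\quad\text{for type (b)},
		\qquad
		\sgn(\bar z^Tv_i)=\eta_i\quad\text{for type (c)}.
	\]
	Let \(\bar y=y+\delta\bar z\), where \(\delta>0\) is small. The conditions of type (a) persist, and those of type (b) are inherited from \(\bar z\). For type (c),
	\[
		\varepsilon_i\sgn(\bar y^Tv_i)=\varepsilon_i\eta_i=\sgn(y^Tu_i)=\sgn(\bar y^Tu_i).
	\]
	Thus \eqref{eq:matching} holds.
\end{proof}

\begin{proposition}\label{prop:vanishing}
	Let \(A\) be weakly regular, and let \(0\leq d<n\). There is no conic function \(f\) whose support has dimension exactly \(d\) and which satisfies
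	\begin{equation}\label{eq:balance}
		\sum_{t\geq0}f(b-tc_j^+)=\sum_{t\geq0}f(b-tc_j^-),\qquad j=1,\ldots,n,
	\end{equation}
	for all \(b\) outside a set of dimension at most \(d\).
\end{proposition}

\begin{proof}
	Such a function would define a nonzero class \(f\in\cG_d\) with \(S_{c_j^+}f=S_{c_j^-}f\) for all \(j\). Choose \(U\) with \(f_U\neq0\). Since \(d<n\), there is a nonzero \(y\in U^\perp\), and then \(R_yf\neq0\). Lemma~\ref{lem:signs} gives a nonzero \(\bar y\) with \(\sgn(\bar y^Tc_j^+)=\sgn(\bar y^Tc_j^-)\) for all \(j\). This contradicts Lemma~\ref{lem:weak}(1).
\end{proof}

\section{Homology of the solution sets}\label{sec:homology}

For \(k\geq0\), let
\[
	\cB_k=\{b\in K_A:\widetilde H_k(\Sigma_A(b))\neq0\}.
\]
This set is the support of \(\omega_k\). In particular, \(\cB_0\) consists of the right-hand sides with a disconnected solution set.

\begin{theorem}\label{thm:rigidity}
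	Let \(A\) be weakly regular. If \(k\geq1\) and \(\cB_k\neq\varnothing\), then
	\[
		\dim\cB_{k-1}\geq\dim\cB_k+1.
	\]
	Consequently, if \(k\geq0\) and \(\cB_k\neq\varnothing\), then \(\cB_0,\ldots,\cB_k\) are all nonempty and \(\dim\cB_k\leq n-k-1\).
\end{theorem}

\begin{proof}
	Put \(d=\dim\cB_k\). Solution sets are finite outside \(\cE\), so \(0\leq d<n\). Suppose that \(\dim\cB_{k-1}\leq d\). Then \(\cB_{k-1}\cup\cB_k\) is contained in a finite union \(E\) of \(d\)-dimensional subspaces.

	If \(b\notin E\), then Lemma~\ref{lem:additivity}(2) applies to every ray from \(b\). Together with Proposition~\ref{prop:rays}, it gives
	\[
		\sum_{t\geq0}\omega_k(b-tc_j^+)=\omega_k\bigl(Y(b,c_j^+)\bigr)=\omega_k\bigl(Y(b,c_j^-)\bigr)=\sum_{t\geq0}\omega_k(b-tc_j^-)
	\]
	for every \(j\). This contradicts Proposition~\ref{prop:vanishing} and proves the first assertion.

	By Lemma~\ref{lem:weak}(2), \(\dim\cB_0\leq n-1\). The remaining assertions follow by iteration.
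\end{proof}

The following example shows that homology of every degree does occur and that the dimension bounds cannot be improved.

\begin{example}\label{ex:spheres}
	Let \(n=2m+1\). Consider the AVE in the unknowns \(u,v\in\R^m\) and \(z\in\R\), with right-hand side \(b=(p,q,r)\), given by
	\[
		u_i+|u_i|=p_i,\qquad
		2v_i-u_i+|v_i|=q_i\quad(i=1,\ldots,m),\qquad
		z+\sum_{i=1}^m(3v_i-2u_i)+|z|=r.
	\]
	Its matrix is lower triangular with diagonal entries \(1\) and \(2\), so it is weakly regular. The second group of equations determines \(v\) through \(3v_i=2(u_i+q_i)-|u_i+q_i|\). The last equation then becomes
	\[
		z+|z|=\|u+q\|_1-\varrho,\qquad\text{where }\varrho=2\sum_{i=1}^mq_i-r.
	\]
	Replacing \(z\) by \(z^+\) is a deformation retraction of the solution set. Hence \(\Sigma_A(b)\) is homotopy equivalent to
	\[
		\{u\in\R^m:u+|u|=p,\ \|u+q\|_1\geq\varrho\}.
	\]

	Fix \(0\leq k<m\). Take \(p_1=\cdots=p_{k+1}=0\) and \(p_i>0\) for \(i>k+1\), and suppose that
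	\[
		0<\varrho-\sum_{i>k+1}\bigl|\tfrac12p_i+q_i\bigr|<\min\{q_1,\ldots,q_{k+1}\}.
	\]
	The set above is then the nonpositive orthant of \(\R^{k+1}\) with an open cross-polytope removed from its interior. It is homotopy equivalent to the \(k\)-sphere. These right-hand sides fill a nonempty open subset of a subspace of codimension \(k+1\). Therefore, \(\dim\cB_k=n-k-1\) for every \(k<m\).
\end{example}

\section{Connectedness and contractibility}\label{sec:connectedness}

The main result can now be proved. Its last condition refers only to the range \(K_A\).

\begin{theorem}\label{thm:main}
	For a weakly regular matrix \(A\), the following statements are equivalent:
	\begin{enumerate}
		\item\label{item:contractible} Every nonempty solution set \(\Sigma_A(b)\) is contractible.
		\item\label{item:connected} Every solution set \(\Sigma_A(b)\) is connected.
		\item\label{item:interval} For every \(b\) and \(j\), the set \(\{x_j:x\in\Sigma_A(b)\}\) is an interval or is empty.
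		\item\label{item:count} For every \(b\) and \(j\),
		\[
			\nu\bigl(b,(I+A)e_j\bigr)=\nu\bigl(b,(I-A)e_j\bigr).
		\]
	\end{enumerate}
\end{theorem}

\begin{proof}
	It is immediate that \ref{item:contractible} implies \ref{item:connected} and that \ref{item:connected} implies \ref{item:interval}.

	Assume \ref{item:interval}. The projection of the polyhedral set \(\Pi_j^\pm(b)\) to the \(t\)-axis then has connected fibers. Its image is \(\{t\geq0:b-tc_j^\pm\in K_A\}\). Lemma~\ref{lem:components} and Proposition~\ref{prop:rays} give
	\[
		\nu(b,c_j^+)=\#\Pi_j^+(b)=\#\Pi_j^-(b)=\nu(b,c_j^-).
	\]
	Thus \ref{item:count} holds.

	Next, assume \ref{item:count}, and suppose that \(\cB_0\neq\varnothing\). By Lemma~\ref{lem:weak}(2), the number \(d=\dim\cB_0\) is less than \(n\). Cover \(\cB_0\) by a finite union \(E\) of \(d\)-dimensional subspaces. For \(b\notin E\), Lemma~\ref{lem:additivity}(1) yields
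	\[
		\sum_{t\geq0}\omega_0(b-tc_j^\pm)=\#Y(b,c_j^\pm)-\nu(b,c_j^\pm).
	\]
	The right-hand side is the same for both signs, by Proposition~\ref{prop:rays} and \ref{item:count}. Hence \(\omega_0\) satisfies \eqref{eq:balance} outside \(E\), contrary to Proposition~\ref{prop:vanishing}. Thus \ref{item:connected} holds.

	Finally, assume \ref{item:connected}. By Theorem~\ref{thm:rigidity}, all the sets \(\cB_k\) are empty, so every nonempty solution set has trivial reduced homology. Suppose that \(\omega_\pi\) is not identically zero. Its support lies in \(\cE\), and so has some dimension \(d<n\). Cover it by a finite union \(E\) of \(d\)-dimensional subspaces. Since \(\omega_0\) vanishes everywhere, Lemma~\ref{lem:additivity}(3) applies to every ray from a point outside \(E\). By Proposition~\ref{prop:rays}, \(\omega_\pi\) satisfies \eqref{eq:balance} outside \(E\), again contrary to Proposition~\ref{prop:vanishing}. Every nonempty solution set is therefore simply connected, and Lemma~\ref{lem:classical}(3) gives \ref{item:contractible}.
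\end{proof}

\begin{remark}
	Weak regularity was not used in passing from \ref{item:connected} to \ref{item:count}, so condition \ref{item:count} is necessary for connectedness for every matrix. It is not sufficient in general, as \(A=0\) shows. The condition can be checked in finitely many steps. Indeed, the endpoints of the intervals \(T_\sigma\) are piecewise linear in \(b\), so \(\nu(\cdot,v)\) is a conic function. The number of cases may be exponential in \(n\).
\end{remark}

\begin{corollary}\label{cor:directional}
	Let \(A\) be weakly regular. Suppose that every line parallel to a nonzero column of \(I+A\) or \(I-A\) meets \(K_A\) in a convex set. Then every nonempty solution set is contractible. This applies, in particular, when \(K_A\) is convex.
\end{corollary}

\begin{proof}
	Both numbers \(\nu(b,c_j^\pm)\) belong to \(\{0,1\}\), and each is zero exactly when the corresponding set \(Y(b,c_j^\pm)\) is empty. They are therefore equal by Proposition~\ref{prop:rays}.
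\end{proof}

\begin{example}
	The matrix
	\[
		A=\begin{pmatrix}1&0\\1&1\end{pmatrix}
	\]
	is weakly regular, and \(K_A=\{b:0\leq b_1\leq2b_2\}\cup\{b:b_1=0\}\). The range is not convex, and \(\Sigma_A(0)\) is a nonconvex union of two rays. The nonzero columns of \(I\pm A\) are parallel to \((2,1)^T\) or \((0,1)^T\), and every line in either direction meets \(K_A\) in a convex set. Hence Corollary~\ref{cor:directional} applies, although no criterion based on boundedness or convexity does.
\end{example}

\begin{remark}
	Under the hypotheses of \cite[Corollary~6.2]{SengarEtAl2026}, the matrix \eqref{eq:M} is a \(P_0\)-matrix and all solution sets are bounded. Such a matrix is a \(Q\)-matrix \cite[Section~3.9]{CottlePangStone2009}, so \(K_A=\R^n\). The solution sets in that corollary are therefore all nonempty and contractible.
\end{remark}

Weak regularity is itself forced by connectedness, unless the interior of the range falls into several pieces. The proof uses the path argument of Eaves and Scarf \cite{EavesScarf1976}.

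\begin{theorem}\label{thm:complete}
	Let \(A\in\R^{n\times n}\) be any matrix for which the interior of \(K_A\) is connected. The following statements are equivalent:
	\begin{enumerate}
		\item Every solution set \(\Sigma_A(b)\) is connected.
		\item Every nonempty solution set \(\Sigma_A(b)\) is contractible.
		\item The matrix \(A\) is weakly regular, and \(\nu(b,(I+A)e_j)=\nu(b,(I-A)e_j)\) for every \(b\) and \(j\).
	\end{enumerate}
\end{theorem}

\begin{proof}
	By Theorem~\ref{thm:main}, it suffices to show that the first statement implies weak regularity.

	For \(b\in K_A\setminus\cE\), the solution set is finite and connected. It is therefore a single point, interior to an orthant \(O_s\) with \(\det(A+D_s)\neq0\). Let \(\iota(b)\) be the sign of this determinant. The sign of every nonzero \(\det(A+D_s)\) occurs as a value of \(\iota\) on \(\operatorname{int}K_A\setminus\cE\). It remains to prove that \(\iota\) is constant there.

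	By general position, any two points of this set are joined by a polygonal path in \(\operatorname{int}K_A\) that has its vertices outside \(\cE\) and avoids all cones \(C_\sigma\) of dimension at most \(n-2\). Let \([b,b']\) be one of its segments, and put
	\[
		W=\{(x,t)\in\R^n\times[0,1]:F_A(x)=b+t(b'-b)\}.
	\]
	By Lemma~\ref{lem:components}, \(W\) is connected. If a cone \(C_\sigma\) of dimension \(n-1\) meets the segment, then its span does not contain \(b'-b\), because \(b\notin\cE\).

	Let \((x,t)\in W\). By the choice of the path, \(x\) has at most one zero entry. If it has none and \(s=\sgn x\), then the matrix \((A+D_s\mid b'-b)\) has rank \(n\), so \(W\) is locally a line segment. If \(x_i=0\), then the vectors \((A+\operatorname{diag}(\sgn x))e_j\), \(j\neq i\), together with \(b'-b\), form a basis. In that case \(W\) is locally a graph over \(x_i\). At \(t=0\) and \(t=1\), the set \(W\) is locally a graph over \(t\).

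	Thus \(W\) is a connected one-dimensional manifold with exactly two boundary points, and hence is a compact arc. Choose an open ball \(\Omega\) containing all solutions for the right-hand sides in \([b,b']\). The Brouwer degree \(\deg(F_A,\Omega,\cdot)\) is constant on this segment, and it equals \(\iota(b)\) and \(\iota(b')\) at the endpoints. Therefore, \(\iota(b)=\iota(b')\).
\end{proof}

\section{Extension to generalized absolute value equations}\label{sec:gave}

Let \(A,B\in\R^{n\times n}\), with no sign restriction on \(B\). The generalized absolute value equation (GAVE) is
\begin{equation}\label{eq:gave}
	Ax+B|x|=b.
\end{equation}
The pair \((A,B)\) is called weakly regular if the numbers \(\det(A+BD_s)\), \(s\in\{-1,1\}^n\), are all nonnegative or all nonpositive.

\begin{theorem}\label{thm:gave}
	Suppose that \(\det(A+BD_s)\neq0\) for at least one sign vector \(s\). Then Theorems~\ref{thm:rigidity}, \ref{thm:main}, and~\ref{thm:complete} and Corollary~\ref{cor:directional} hold for \eqref{eq:gave}, with \(B\pm A\) in place of \(I\pm A\).
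\end{theorem}

\begin{proof}
	Put \(c_j^\pm=(B\pm A)e_j\), and replace \(A+D_\lambda\) by \(A+BD_\lambda\) throughout. Formulas \eqref{eq:columns} and \eqref{eq:interpolation} remain valid. The preceding proofs use only these formulas and the fact that the determinants on the right of \eqref{eq:interpolation} do not all vanish.
\end{proof}

\begin{example}
	The nonvanishing assumption cannot be omitted. Let \(n\geq2\), let \(A=0\), and let every entry of \(B\) equal one. Each nonempty solution set has the form \(\{x:\|x\|_1=r\}\). All of them are connected, but for \(r>0\) they are spheres of dimension \(n-1\).
\end{example}

For \(M\in\R^{n\times n}\) and \(q\in\R^n\), let
\[
	\operatorname{SOL}(M,q)=\{z\geq0:Mz+q\geq0,\ z^T(Mz+q)=0\},
\]
and let \(K(M)\) be the set of \(q\) for which this set is nonempty. Recall that \(M\) is a \(Q_0\)-matrix exactly when \(K(M)\) is convex \cite{CottlePangStone2009}.

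\begin{corollary}\label{cor:lcp}
	Let \(M\in\R^{n\times n}\).
	\begin{enumerate}
		\item If \(M\) is a \(P_0\)-matrix, then the sets \(\operatorname{SOL}(M,q)\) are all connected if and only if the nonempty ones are all contractible. This happens if and only if, for every \(q\) and \(j\), the sets
		\[
			\{t\geq0:q-te_j\in K(M)\}\qquad\text{and}\qquad\{t\geq0:q+tMe_j\in K(M)\}
		\]
		have the same number of components.
		\item If \(M\) is a \(Q_0\)-matrix, then the sets \(\operatorname{SOL}(M,q)\) are all connected if and only if \(M\) is a \(P_0\)-matrix.
	\end{enumerate}
\end{corollary}

\begin{proof}
	Take \(A=\frac12(I+M)\) and \(B=\frac12(I-M)\). Equation \eqref{eq:gave} with \(b=q\) reads \(x^+-Mx^-=q\). The map \(x\mapsto x^-\) is a homeomorphism of its solution set onto \(\operatorname{SOL}(M,q)\), with inverse \(z\mapsto Mz+q-z\). Here \(c_j^+=e_j\) and \(c_j^-=-Me_j\), and the numbers \(\det(A+BD_s)\) are the principal minors of \(M\), including the empty minor \(1\). Weak regularity is thus the \(P_0\)-property.

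	The first assertion is the GAVE form of Theorem~\ref{thm:main}. The second follows from the GAVE forms of Corollary~\ref{cor:directional} and Theorem~\ref{thm:complete}, because a convex set has connected interior.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Connectedness for all right-hand sides has been characterized under the \(P_0\)-hypothesis of \cite{SengarEtAl2026}, with the boundedness assumption removed. It has also been characterized, with no hypothesis on the minors, whenever the range has connected interior. In both settings it is equivalent to contractibility of all nonempty solution sets. More precisely, for a weakly regular matrix, homology in any positive degree is accompanied by reduced homology in every lower degree, on sets of right-hand sides of increasing dimension.

The remaining case is not empty. The LCP matrix \(\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\) has a negative determinant, all of its solution sets are connected, and its range consists of two opposite quadrants. Whether connectedness implies contractibility for all such matrices is not decided here, since Proposition~\ref{prop:vanishing} fails for them in general.

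\end{document}
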